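# The Optimal Wall-Clock Time of Asynchronous Federated Learning with Random Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous federated learning (FL) avoids waiting for slow clients, at the price of stale gradients. We determine how much time this can save when datasets are heterogeneous and service times are random. For smooth nonconvex objectives and small enough target accuracy, we give an explicit formula for the minimax wall-clock time over all randomized algorithms. It holds for arbitrary client speeds, gradient noise, and data dissimilarity, and for a class of service-time laws that contains the phase-type and increasing-failure-rate laws. It is tight up to factors polylogarithmic in the number $n$ of clients and a constant factor in the accuracy. For exponential service times with comparable rates, it is tight up to constants. With exact gradients, the best speed-up over gradient descent on one machine is then of order $n^{1/2}$ for identical datasets and $n^{1/3}$ for arbitrary datasets. The upper bound tracks the gradient on many time scales without being biased by busy clients. The lower bound uses an instance on which a gradient is informative only if it is fresh and the same client's previous gradient is recent.

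## 1 INTRODUCTION

In federated learning (FL), a central server (CS) trains a model by requesting gradients from clients that hold different data. If the CS waits for every client before each update, the slowest response sets the pace. Asynchronous algorithms such as `AsyncSGD` [11] and `FedBuff` [17] keep updating while clients compute. The faster the model moves, however, the more outdated the returned gradients are.

Leconte et al. [12] and Alahyane, Comte, Jonckheere, and Moulines [1] studied this tension in a queueing model with heterogeneous datasets and exponential service times. In [1], the mean staleness and the throughput of `Generalized AsyncSGD` are computed exactly and used to tune an upper bound on its training time. This leaves open whether the trade-off belongs to that algorithm, to its analysis, or to the problem itself. We therefore ask: *what is the smallest wall-clock time achievable by any algorithm?* We answer this question in the model of [1], and for more general service times.

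### 1.1 Related work

The queueing analyses [12, 1, 2] give upper bounds for particular algorithms. Minimax results mostly concern deterministic computation times. Tyurin and Richtárik [22] proved that `Rennala SGD` and `Malenia SGD` are optimal for identical and arbitrary datasets, respectively, when only the average objective is assumed smooth. Later work treats time-varying speeds [20] and asynchronous counterparts [15, 14]. Tyurin [21] showed that data similarity does not improve the leading term for strongly convex problems at high accuracy.

Less is known for random computation times. `MindFlayer SGD` [16] gives upper bounds when computations can be interrupted. The closest work is that of Begunov and Tyurin [4], who forbid interruptions, as we do. They prove a lower bound for identical datasets and zero-respecting algorithms, and deduce that synchronous methods are nearly optimal. For equal exponential rates, their bound requires $\sigma^2/\epsilon\gtrsim n^2\log^2 n$, where $\sigma^2$ is the gradient variance and $\epsilon$ the accuracy. In that regime only mean service times matter. Our results cover every noise level, heterogeneous data, and all randomized algorithms.

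Several of our tools are known. The algorithm uses stored gradients [7], normalized steps with gradient differences [8], nested and multilevel estimators [23, 9], and inverse-probability weights [10]. The lower bound uses zero-chains, random rotations, and soft projections [6, 3], and a conditioning argument from matrix–vector query complexity [19]. It places the hard part on slow clients, as in [22]. Hiding a direction weakly in every component is an idea of Peng, Tang, and Jia [18], and our multiscale weights are inspired by embeddings of trees into Hilbert space [5].

### 1.2 Contributions

**Characterize the optimal time.** Theorem 3.1 gives the minimax time for arbitrary speeds, noise, and dissimilarity. Theorem 3.2 makes it explicit and removes all logarithms for exponential service with comparable rates.

**Move faster than the clients respond.** Our algorithm can make polynomially many productive steps during one mean service time, without any similarity between datasets. It takes gradient differences on geometrically spaced time scales. A queueing lemma controls the bias caused by busy clients.

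**Show that the trade-off is intrinsic.** We construct smooth local objectives whose client-specific components keep changing along the optimization path. Every algorithm is then limited by the joint law of two consecutive service times.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{0,1,\dots\}$, and $r_+=\max(r,0)$. Norms are Euclidean, and $\Pi_Q$ is the projection onto a closed convex set $Q$. The positive constants $c$ and $C$ depend only on the constant $\kappa$ in (1) and may change from line to line.

## 2 MODEL AND PRIOR RESULTS

### 2.1 Asynchronous federated learning

The goal is to find an approximate stationary point of $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$. As in [1], the initial gap is at most $\Delta$, each $f_i$ is $L$-smooth, the stochastic gradients $g_i$ have variance at most $\sigma^2$, and $\|\nabla f_i-\nabla f\|\le M$. We allow $M=\infty$. Section A states these assumptions precisely.

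A *task* asks a client $i$ for $g_i(w)$ at a point $w$. Each client serves its tasks one at a time, in order of arrival and without interruption. Communication is instantaneous.

An *algorithm* may send any point to any client at any time, based on the past answers, their timing, and private randomness. It knows all parameters of the model, and it eventually stops and outputs a point $\hat w$. The *optimal time* $T^*(\epsilon)$ is the infimum of the worst-case expected stopping time over algorithms that guarantee $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon$ on every instance, in every dimension.

### 2.2 Queueing dynamics

The clients have rates $0<\mu_1\le\dots\le\mu_n$. Service times are independent of each other and of the gradient noise. At client $i$ they are distributed as $\tau/\mu_i$, where $\tau$ has mean $1$ and distribution function $F$. We assume that, for some $\kappa\ge1$,
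$$
1-F(t)\le\kappa e^{-t/\kappa}\quad(t\ge0),\qquad \frac{F(s)}s\le\kappa\,\frac{F(t)}t\quad(0<s\le t\le2).\tag{1}
$$

The model of [1] is $F(t)=1-e^{-t}$. For `Generalized AsyncSGD` with step size $\eta$ and routing vector $p$, the bound of [12, 1] on the mean squared gradient over $T$ rounds is
$$
8\Big(\frac{\Delta}{\eta T}+\frac{\eta L(\sigma^2+2M^2)}{n^2}\sum_i\frac1{p_i}+\text{a nonnegative staleness term}\Big).
$$
A round lasts $1/\lambda$ on average, and the throughput $\lambda$ satisfies $\lambda p_i\le\mu_i$. Multiplying the first two terms shows that, for any routing and concurrency, this bound certifies accuracy $\epsilon$ only after time
$$
\frac{64\,L\Delta\,(\sigma^2+2M^2)}{n^2\epsilon^2}\sum_{i=1}^n\frac1{\mu_i}.\tag{2}
$$

## 3 CHARACTERIZE THE OPTIMAL TIME

### 3.1 Step duration and main bounds

Gradient descent needs about $L\Delta/\epsilon$ steps of length $\sqrt\epsilon/L$. The following quantities describe how long one such step must take. For $k\ge1$, $S\ge1$, and $V\in[0,\infty]$, let
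$$
\Phi(\delta)=k\delta\,F(\delta)\,\sup_{j\ge1}\frac{F(j\delta)}{S+\min(j^2,V)},\qquad \delta_F(k,S,V)=\inf\{\delta>0:\Phi(\delta)\ge1\},\tag{3}
$$
where $j$ is real. For $k\in[n]$, put
$$
S_k(\epsilon)=1+\frac{k^2\sigma^2}{n^2\epsilon},\qquad V_k(\epsilon)=\frac{k^2M^2}{n^2\epsilon},\qquad \theta_k(\epsilon)=\frac{k}{n\mu_k}\,\delta_F\big(k,S_k(\epsilon),V_k(\epsilon)\big).
$$
Finally, let
$$
\theta_0(\epsilon)=\inf\Big\{\delta>0:\sum_{i=1}^n\mu_i\delta F(\mu_i\delta)\ge S_n(\epsilon)\Big\},\qquad
\theta(\epsilon)=\max\big(\{\theta_0(\epsilon)\}\cup\{\theta_k(\epsilon):V_k(\epsilon)\ge1\}\big).
$$

**Theorem 3.1.** *In the framework of Section 2, if $L\Delta\ge Cn\epsilon$, then*
$$
\frac{c}{\log^2(2n)}\,\frac{L\Delta}{\epsilon}\,\theta(C\epsilon)\;\le\;T^*(\epsilon)\;\le\;C\log^3(2n)\,\frac{L\Delta}{\epsilon}\,\theta(c\epsilon).
$$

**Theorem 3.2.** *Suppose that service times are exponential. Let $S=1+\sigma^2/\epsilon$ and*
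$$
\delta^\star=\frac Sn+\sqrt{\frac Sn}+\min\Big\{\frac{M}{\sqrt{n\epsilon}},\ \frac{S^{1/6}}{n^{1/3}}\Big\}.
$$
*There are universal constants $c$ and $C$ such that, if $L\Delta\ge Cn\epsilon$, then*
$$
c\,\frac{L\Delta}{\mu_n\epsilon}\,\delta^\star\le T^*(\epsilon)\le C\,\frac{L\Delta}{\mu_1\epsilon}\,\delta^\star .
$$

*Proof.* Both theorems follow from Propositions 4.1 and 4.2; see Sections C and E. The idea behind (3) is as follows. During a step of duration $\delta$, a group of $k$ unit-rate clients starts about $k\delta$ tasks. A fraction $F(\delta)$ of them return before the model has moved by more than a step. Among these, a fraction $F(j\delta)$ come from a client whose previous gradient is at most $j$ steps old. Using that gradient, or another client's, as a control variate leaves a variance of about $(S+\min(j^2,V))\epsilon$. Thus $\Phi(\delta)\ge1$ says that one step collects enough precision to find the next direction. ∎

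### 3.2 Discussion

**How much can asynchrony save?** Take equal rates $\mu$ and $\sigma=0$. The table gives the optimal speed-up $L\Delta/(\mu\epsilon T^*)$, up to constants in the first row and logarithms in the others.

| Service times | $M=0$ | $M=\infty$ |
|---|---|---|
| Exponential | $n^{1/2}$ | $n^{1/3}$ |
| Erlang with two phases | $n^{1/3}$ | $n^{1/5}$ |
| $F(t)\asymp t^\alpha$ near $0$, $\alpha\ge1$ | $n^{1/(1+\alpha)}$ | $n^{1/(1+\alpha+\min(\alpha,2))}$ |
| Bounded away from $0$ | $1$ | $1$ |

The optimal time is governed by the lower tail of $F$, so it cannot be expressed through mean speeds alone.

**Comparison with existing methods.** The guarantee (2) diverges as $M\to\infty$, whereas $T^*$ stays bounded.

Now consider a synchronous method with one task per client per round. It needs $\Omega(L\Delta/\epsilon)$ rounds, by the bound for $\theta_0$ in Section E applied to deterministic service. With equal exponential rates, a round lasts about $\log(n)/\mu$. With exact gradients, such a method is thus slower than the optimum by a factor of order at least $n^{1/3}\log n$, even for arbitrary datasets. Conversely, Theorem 3.2 shows that synchronous minibatch SGD is optimal up to a logarithm as soon as $\sigma^2/\epsilon\ge n$.

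**Which stragglers matter?** The term $\theta_k$ is the cost of following the $k$ slowest clients. It is present only if they can shift the average gradient by about $\sqrt\epsilon$. The slowest $cn\sqrt\epsilon/M$ clients enter only through $\theta_0$, which never requires waiting for a particular client.

## 4 MATCH UPPER AND LOWER BOUNDS

### 4.1 Tracking the gradient

The CS moves the model along a continuous path $w(s)$, where $s$ is wall-clock time, in the direction opposite to a gradient estimate. The next result says how fast it can move.

**Proposition 4.1.** *Consider $k$ clients with rates at least $\mu$, and let $\bar f$ be the average of their objectives. Let $e>0$ and $\delta=2\delta_F(k,1+\sigma^2/e^2,M^2/e^2)$. Suppose that at time $0$ each of these clients is idle and has returned one stochastic gradient at $w(0)$.*

*There is a procedure that uses only these clients and outputs a piecewise constant estimate $G(s)$ with the following property. Suppose that $w$ has speed at most $e\mu/(L\delta)$, and that each restriction $w|_{[0,s]}$ is a function of $G|_{[0,s)}$ and of randomness independent of the procedure's. Then*
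$$
\mathbb E\|G(s)-\nabla\bar f(w(s))\|^2\le Ce^2\qquad\text{for all }s\ge C(1+\delta)/\mu .
$$

*Proof.* See Section B. Only free clients can be sampled, and the set of free clients is correlated with the path. We let the path depend only on computations that meet a deadline. Given that limited information, each client remains free with probability at least $1/2$, so inverse-probability weights have controlled variance. ∎

### 4.2 Hiding the gradient

**Proposition 4.2.** *Let $L\Delta\ge Cn\epsilon$, $k\in[n]$, $S=S_k(C\epsilon)$, and $V=V_k(C\epsilon)$. Let $\mathcal L\subset\mathbb N$ be finite, and let $(A_\ell)_{\ell\in\mathcal L}$ satisfy*
$$
A_\ell\ge1,\qquad\sum_\ell4^{-\ell}A_\ell^2\le1,\qquad\sum_\ell A_\ell^2\le2\min(k,V).\tag{4}
$$
*Assume either that $V\ge1$, or that $k=n$ and $\mathcal L=\emptyset$. For $\delta>0$, define*
$$
\phi(s)=\frac1{\max(\{S\}\cup\{A_\ell^2:2^{\ell+2}\delta<s\})},\qquad I(\delta)=\sum_{i=1}^k\mu_i\delta F(\mu_i\delta)\,\mathbb E[\phi(\tau/\mu_i)].
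$$
*Then*
$$
T^*(\epsilon)\ge c\,\frac kn\,\frac{L\Delta}\epsilon\,\frac{\delta}{1+I(\delta)}.
$$

*Proof.* See Section D. The algorithm must discover a sequence of directions known only to the $k$ slowest clients. Each of these clients masks the current direction with private vectors. The vector of level $\ell$ has size about $A_\ell$ and is renewed every $2^\ell$ directions. It can be subtracted only if the same client has revealed it in another answer. ∎

## 5 CONCLUSION

The trade-off between staleness and throughput limits every algorithm, and (3) quantifies it. Under the exponential model of [1] with comparable rates, the optimal time is now known up to constants.

The results have limits. Logarithmic gaps remain for general rates and laws. We assume $L\Delta/\epsilon\ge Cn$, and the hard instances have high dimension. Heavy-tailed service, interruptions, and communication delays are not covered. Finally, the algorithm uses weights determined by $F$ and the rates; we do not address how to compute them efficiently or learn them.

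## References

[1] A. Alahyane, C. Comte, M. Jonckheere, É. Moulines. Optimizing asynchronous federated learning: a delicate trade-off between model-parameter staleness and update frequency. arXiv:2502.08206, 2025.

[2] A. Alahyane, C. Comte, M. Jonckheere. Optimization trade-offs in asynchronous federated learning: a stochastic networks approach. arXiv:2603.26231, 2026.

[3] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.

[4] G. Begunov, A. Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802, 2026.

[5] J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.* 56, 1986.

[6] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[7] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

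[8] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[9] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.

[10] D. Horvitz, D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA* 47, 1952.

[11] A. Koloskova, S. Stich, M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*, 2022.

[12] L. Leconte, M. Jonckheere, S. Samsonov, É. Moulines. Queuing dynamics of asynchronous federated learning. *AISTATS*, 2024.

[13] G. Lorden. On excess over the boundary. *Ann. Math. Statist.* 41, 1970.

[14] A. Mahran, A. Maranjyan, P. Richtárik. Rescaled asynchronous SGD: optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434, 2026.

[15] A. Maranjyan, P. Richtárik. Ringleader ASGD: the first asynchronous SGD with optimal time complexity under data heterogeneity. arXiv:2509.22860, 2025.

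[16] A. Maranjyan, O. Shaikh Omar, P. Richtárik. MindFlayer SGD: efficient parallel SGD in the presence of heterogeneous and random worker compute times. arXiv:2410.04285, 2024.

[17] J. Nguyen et al. Federated learning with buffered asynchronous aggregation. *AISTATS*, 2022.

[18] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[19] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[20] A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929, 2024.

[21] A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.

[22] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.

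[23] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

---

# Supplementary Materials

## A Assumptions

- **A1 Initial gap.** $f(0)-\inf f\le\Delta$.
- **A2 Smoothness.** Each $\nabla f_i$ is $L$-Lipschitz.
- **A3 Noise.** Each task uses a new independent seed, with $\mathbb E g_i(w)=\nabla f_i(w)$ and $\mathbb E\|g_i(w)-\nabla f_i(w)\|^2\le\sigma^2$.
- **A4 Dissimilarity.** $\|\nabla f_i(w)-\nabla f(w)\|\le M$ for all $i$ and $w$.
- **A5 Service times.** Condition (1) holds.

Phase-type laws without an atom at $0$ satisfy A5, since they have exponential tails and $F(t)\sim at^\alpha$ near $0$ for an integer $\alpha\ge1$.

Laws with increasing failure rate satisfy A5 with $\kappa=5$. Indeed, they obey $1-F(t)\le(1-F(s))^{t/s}\le e^{-tF(s)/s}$ for $t\ge s$. Taking $s=2$ gives the tail bound, because $F(2)\ge1/2$ by Markov's inequality. Integrating gives $1\le s+s/F(s)$, so $F(s)\le2s$. The second part of (1) then follows from $1-e^{-x}\ge x/5$ on $[0,4]$.

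Under A5, we always have $F(2)\ge1/2$ and $F(t)\le\kappa t$. Hence $\Phi(\delta)\le\kappa k\delta^2$, and $\Phi(\delta)\ge k\delta/(8S)$ for $\delta\ge2$. It follows that
$$
(\kappa k)^{-1/2}\le\delta_F(k,S,V)\le2+8S/k.\tag{5}
$$
Moreover, $\Phi(\delta)/\delta$ is nondecreasing. So if $b\ge1$, $k'\le k$, $S'\le bS$, and $V'\le bV$, then
$$
\delta_F(k',S',V')\le(bk/k')\,\delta_F(k,S,V).\tag{6}
$$

## B Proof of Proposition 4.1

The CS can slow a client down to rate $\mu$ by withholding its answers. After rescaling, we may thus assume that all rates and $e$ equal $1$. Write $S=1+\sigma^2$ and $V=M^2$. The speed limit gives
$$
\|\nabla f_i(w(s))-\nabla f_i(w(s'))\|\le|s-s'|/\delta.\tag{7}
$$
Since $\Phi(\delta)\ge2$, there is $J\ge1$ such that
$$
k\delta F(\delta)F(J\delta)\ge S+\min(J^2,V).\tag{8}
$$

### B.1 Sampling clients that may be busy

A *job* $\omega$ has a start time $b$, two allowances $h'\in[0,2]$ and $h\in(0,2]$, and a deadline $b+h'+h$. A client that runs it begins a first evaluation at time $b$. If that evaluation ends by $b+h'$, the client begins a second one at time $b+h'$. When $h'=0$, the first evaluation is omitted and the job is called *single*. The job *holds* the client from $b$ until the deadline or the end of its last evaluation, whichever is later (right endpoint excluded).

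A *stream* with allowances $(h',h)$ and weight $\pi$ has one job for each start time in $h\mathbb N$. Each client is *called* to each of these jobs independently, with probability $\lambda_\omega=\gamma\pi h$, where $\gamma$ is a small constant. We use finitely many streams, of total weight at most $6$, and order all jobs by start time, with a fixed rule for ties.

A called client runs the job unless an earlier job holds it. The job *succeeds* at that client if it is run and its evaluations meet their allowances. Otherwise it *fails*. These outcomes depend only on calls and service times, and they are independent across clients. Let $q_\omega=\lambda_\omega F(h')F(h)$, with the factor $F(h')$ omitted for single jobs.

**Lemma B.1.** *Let $\gamma$ be small enough in terms of $\kappa$. Fix a client, a job $\omega$ with start time $b$, and a set $\mathcal P$ of other jobs that start before the deadline of $\omega$. Let $E$ be an event of positive probability that prescribes the outcomes in $\mathcal P$. If every prescribed success has deadline at most $b$, then $\mathbb P(\omega\text{ succeeds}\mid E)\ge q_\omega/2$.*

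*Proof.* Give each job an independent mark consisting of its call and its service times. Let $E_{\omega'}$ be the event that the jobs of $\mathcal P$ preceding $\omega'$ have their prescribed outcomes. It depends only on the marks preceding $\omega'$. Let $\mathrm{Free}$ be the event that no job preceding $\omega$ holds the client at time $b$.

If $\omega$ succeeds, then all later jobs of $\mathcal P$ fail, as $E$ prescribes. Hence
$$
\mathbb P(\omega\text{ succeeds},E)=q_\omega\,\mathbb P(E_\omega,\mathrm{Free}).
$$
Since $E\subseteq E_\omega$, it suffices to show that $\mathbb P(\mathrm{Free}\mid E_\omega)\ge1/2$.

Let $\omega'$ precede $\omega$ and start at time $b-t$. Suppose that, with positive probability, $E_\omega$ occurs and $\omega'$ holds the client at $b$. Then $E$ prescribes failure for every job of $\mathcal P$ from $\omega'$ up to $\omega$. Indeed, those after $\omega'$ cannot be run, and a successful $\omega'$ would have its deadline after $b$. So $E_\omega$ occurs whenever $E_{\omega'}$ occurs and the client is called to none of the jobs in this range.

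The call probabilities in a time interval of length $t$ sum to at most $6\gamma(t+2)$. Therefore
$$
\mathbb P(E_\omega)\ge\mathbb P(E_{\omega'})\,e^{-12\gamma(t+2)}.
$$
On the other hand, a job holds the client for at most $4$ plus its longest service time, so
$$
\mathbb P(E_\omega,\ \omega'\text{ holds the client at }b)\le\mathbb P(E_{\omega'})\,\lambda_{\omega'}\,2\kappa e^{(4-t)/\kappa}.
$$
Divide the two bounds and sum over $\omega'$, grouping by $r=\lfloor t\rfloor$:
$$
\mathbb P(\mathrm{Free}^c\mid E_\omega)\le\sum_{r\ge0}36\gamma\kappa\,e^{12\gamma(r+3)+(4-r)/\kappa}.
$$
This is at most $1/2$ for small $\gamma$. ∎

### B.2 The estimator of a job

Each job has a *target time* $a\in[b,b+h']$, and its last evaluation is at $w(a)$. It also has a deterministic *publication time*, no earlier than its deadline. No estimator uses its outcomes or answers before publication, and answers from failed runs are never used.

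Attach an independent seed to every potential evaluation. Let $\mathcal G_a$ be generated by the external randomness, the initial answers, and the outcomes and seeds of all jobs published by time $a$. By induction over publication times, $w|_{[0,a]}$ is $\mathcal G_a$-measurable.

Let $I_i$ indicate that $\omega$ succeeds at client $i$. Let $p_i$ be its conditional probability given that client's outcomes published by time $a$. This is a known function of those outcomes. Given $\mathcal G_a$, the $I_i$ are independent Bernoulli$(p_i)$ variables, independent of the seeds of $\omega$.

Call client $i$ *exposed* if it has a success published by time $a$ with deadline in $(b,a]$. Successful jobs cannot overlap, so exposed clients have $p_i=0$. All other clients have $p_i\ge q_\omega/2$ by Lemma B.1. When $a=b$, no client is exposed. Define
$$
G_\omega=G^0_\omega+\frac1k\sum_{i\text{ not exposed}}\frac{I_i}{p_i}D_i,\tag{9}
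$$
with the following choices.

- A single job uses $\mathcal G_a$-measurable control variates $m_i$. It has $D_i=g_i(w(a))-m_i$ and $G_\omega^0=\frac1k\sum_im_i$.
- Any other job has a *parent* job $\omega^+$, published by time $b$, with target time $a^+$. Its first evaluation is at $w(a^+)$. It has $D_i=g_i(w(a))-g_i(w(a^+))$ and $G^0_\omega=G_{\omega^+}$.

The last term of (9) has conditional mean $\frac1k\sum_{i\text{ not exposed}}\mathbb E[D_i\mid\mathcal G_a]$. Its fluctuation around this mean has mean square at most
$$
\frac{2}{kq_\omega}\max_i\mathbb E\|D_i\|^2.\tag{10}
$$

We always run a *memory stream* of single jobs with $h=2$, weight $1$, and $a=b$, published at most $2$ time units after their deadlines. Let $m_i^{\rm own}$ be the latest published successful answer of client $i$ in this stream, or its initial answer if there is none.

By Lemma B.1, each memory job succeeds with probability at least $c$ given the outcomes of the previous ones. So the age of $m_i^{\rm own}$ has second moment at most $C$. Which answer is selected does not depend on the seeds. By (7),
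$$
\mathbb E\|g_i(w(a))-m_i^{\rm own}\|^2\le C(S+\delta^{-2}).\tag{11}
$$

### B.3 The case $J^2>V$ or $J\delta>2$

Add a *main stream* of single jobs with $h=\min(\delta,2)$, weight $1$, and $a=b$. Publish all jobs at their deadlines. We choose the control variates of the main stream so that
$$
\mathbb E\|D_i\|^2\le Ck\delta F(\delta).\tag{12}
$$

If $J^2\le V$, then $J>2/\delta$. Take $m_i=m_i^{\rm own}$, and (12) follows from (8) and (11).

If $J^2>V$, let all $m_i$ equal one answer from the latest published main job that has a success, or an initial answer if there is none. Break ties by client index. Since $kq_\omega=\gamma khF(h)\ge\gamma$, each main job has a success with probability at least $c$ given the outcomes of the previous ones. The age of this answer thus has second moment at most $C\delta^2$. By A4 and (7), $\mathbb E\|D_i\|^2\le C(S+V)$, and (8) gives (12).

The errors $G_\omega-\nabla\bar f(w(a))$ of successive main jobs are martingale differences. By (10), (12), and $F(h)\ge F(\delta)/2$, each has mean square at most $C\delta/h$. Let $G(s)$ be the average of the last $\lceil\delta/h\rceil$ published main estimators, and $0$ until they exist. Their target times are within $3\delta$ of $s$. Orthogonality and (7) prove the claim.

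### B.4 The case $J^2\le V$ and $J\delta\le2$

Let $h_\ell=2^\ell J\delta$, and choose $\Lambda\in\mathbb N$ with $h_\Lambda\in(1,2]$. We use the following streams, whose total weight is below $6$.

| Stream | Allowances $(h',h)$ | Weight | Target time | Publication |
|---|---|---|---|---|
| Bridge | $(h_0,\delta)$ | $1$ | $b+h_0$ | deadline |
| Level $\ell=0,\dots,\Lambda$ | $(h_\ell,h_\ell)$ | $2^{-\ell/2}$ | $b$ | deadline $+\,h_0$ |
| Memory, with $m_i=m_i^{\rm own}$ | $(0,2)$ | $1$ | $b$ | deadline $+\,h_0$ |

Order the streams as bridge, level $0$, …, level $\Lambda$, memory. The parent of a job is the latest job of the next stream published by its start time. If there is none, use $a^+=0$ and $G_{\omega^+}=0$. When the parent exists, $a-a^+\le5h_0$ for a bridge job and $a-a^+\le8h_\ell$ at level $\ell$.

Let $G(s)$ be the latest published bridge estimator, and $0$ until one exists. Its target time is within $2\delta$ of $s$. For $s\ge C$, it has a full chain of ancestors. By Minkowski's inequality and (7), it suffices to bound the errors introduced along this chain.

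*Memory job.* By (8), $2k\ge S+J^2$ and $\kappa k\delta^2\ge1$. By (10) and (11), the mean square error is at most $C(S+\delta^{-2})/k\le C$.

*Level $\ell$.* There is no bias. By (1), $F(h_\ell)\ge2^\ell F(h_0)/\kappa$. By (8), $kh_0F(h_0)^2\ge S+J^2$. So (10) is at most
$$
C\,\frac{S+4^\ell J^2}{k\,2^{-\ell/2}h_\ell F(h_\ell)^2}\le C\,\frac{4^\ell(S+J^2)}{2^{5\ell/2}\,kh_0F(h_0)^2}\le C\,2^{-\ell/2}.
$$
The square roots of these bounds are summable.

*Bridge job.* By (8), the bound (10) is at most $C(S+J^2)/(k\delta F(\delta)F(h_0))\le C$. By (7), the bias is at most $5J$ times the fraction of exposed clients.

Because the other streams are published with delay $h_0$, only a bridge job can expose a client. At most $J+1$ bridge deadlines lie in $(b,a]$. Clients are therefore exposed independently, each with probability $q\le(J+1)\delta F(\delta)\le2\kappa J\delta^2$. The mean square bias is at most
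$$
25J^2(q^2+q/k)\le C(h_0^4+Jh_0^2/k)\le C.\qquad∎
$$

## C Proof of the upper bounds in Theorems 3.1 and 3.2

Let $\epsilon'=c\epsilon$, with $c$ chosen last.

**Lemma C.1.** *Let $\vartheta>0$ and $v=\sqrt{\epsilon'}/(L\vartheta)$. Keep $w=0$ until time $s_0$, and then let $\dot w=-vG/\|G\|$, with $\dot w=0$ when $G=0$. Suppose that $\mathbb E\|G(s)-\nabla f(w(s))\|^2\le C_1\epsilon'$ for $s\ge s_0$. Then, at time $s_0+L\Delta\vartheta/\epsilon'$, the CS can output $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|^2\le(16+20C_1)\epsilon'$.*

*Proof.* Let $r(s)=\|G(s)-\nabla f(w(s))\|$, and let a bar denote the average over $[s_0,s_0+L\Delta\vartheta/\epsilon']$. Integrating $\frac{d}{ds}f(w)\le-v\|G\|+vr$ gives $\overline{\|G\|}\le\sqrt{\epsilon'}+\bar r$.

Output $w(s)$ for $s$ uniform among the times with $\|G(s)\|\le2\overline{\|G\|}$. These times fill at least half of the interval. Hence
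$$
\mathbb E\|\nabla f(\hat w)\|^2\le8\,\mathbb E\big[\overline{\|G\|}^{\,2}\big]+4\,\mathbb E\big[\overline{r^2}\big]\le16\epsilon'+20C_1\epsilon'.\qquad∎
$$

### C.1 Theorem 3.1 when $M^2>4\epsilon'$

Let $k_0$ be the number of indices $k$ with $V_k(\epsilon')<1$. Then $k_0\le n\sqrt{\epsilon'}/M<n/2$. Discard clients $1,\dots,k_0$. If $k_0>0$, this changes the average gradient by at most $k_0M/(n-k_0)\le2\sqrt{\epsilon'}$.

Split the other clients into $m\le\log_2(2n)$ groups $\{j_r,\dots,2j_r-1\}\cap[n]$, where $j_r=2^{r-1}(k_0+1)$. Group $r$ has size $n_r\le j_r$ and rates at least $\mu_{j_r}$. Apply Proposition 4.1 to it with $e_r=n\sqrt{\epsilon'}/(mn_r)$, treating the randomness of the other groups as external. By (6), the resulting value $\delta_r$ of $\delta$ satisfies
$$
\frac{\delta_r\sqrt{\epsilon'}}{e_r\mu_{j_r}}\le2m^3\theta_{j_r}(\epsilon')\le\vartheta:=2m^3\theta(\epsilon').
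$$
So the speed $v$ of Lemma C.1 is allowed for every group. The estimate $G=\sum_r\frac{n_r}{n-k_0}G_r$ has root mean square error at most
$$
2\sqrt{\epsilon'}+C\sum_r\frac{n_r}ne_r\le C\sqrt{\epsilon'}.
$$

It remains to bound the start-up time. We have $\delta_r/\mu_{j_r}\le n\vartheta$, and (5) gives $1/\mu_{j_r}\le Cn\theta(\epsilon')$. By (1), collecting the initial answers takes expected time at most $C\log(2n)/\mu_{j_1}$. The start-up time is thus at most $Cn\log^3(2n)\theta(\epsilon')$ in expectation. Since $n\le L\Delta/\epsilon$, Lemma C.1 gives the result.

### C.2 Theorem 3.1 when $M^2\le4\epsilon'$

Let $\delta=2\theta_0(\epsilon')$ and $S=S_n(\epsilon')$. Client $i$ runs one stream of single jobs of weight $1$, defined in its own time unit $1/\mu_i$, with real-time allowance $h_i=\min(\delta,2/\mu_i)$. By Lemma B.1, its successes can be coupled to dominate independent Bernoulli variables with parameter $\gamma\mu_ih_iF(\mu_ih_i)/2$. This coupling is independent across clients and independent of the seeds.

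Cut time into windows of length $C\delta$. Each contains at least $C\delta/(2h_i)$ complete jobs of client $i$, and $F(\mu_ih_i)\ge F(\mu_i\delta)/2$. For large $C$, the Bernoulli variables of a window have total mean at least $8S$. By Chebyshev's inequality, their sum is at least $S$ with probability at least $1/2$, independently across windows.

Keep the model fixed during each window. If at least $S$ of its jobs succeed, take a step of size $1/L$ along minus their average. Conditionally on all outcomes, this average has bias at most $M$ and variance at most $\sigma^2/S\le\epsilon'$.

The descent inequality for $L$-smooth functions shows that, over $K=\lceil L\Delta/\epsilon'\rceil$ steps, the mean squared gradient is at most $2L\Delta/K+5\epsilon'\le7\epsilon'$. Output a uniformly chosen iterate. The expected number of windows is at most $2K$. ∎

### C.3 Theorem 3.2

Let $S=S_n(\epsilon')$, $V=V_n(\epsilon')$, and
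$$
d_1=S/n+\sqrt{S/n},\qquad d_2=\min\{\sqrt{V/n},\,(\sqrt S/n)^{1/3}\}.\tag{13}
$$
Since $F(t)\ge\min(t,1)/2$, we have $\Phi(\delta)\ge1$ for $k=n$ and $\delta=8(d_1+d_2)$. To see this, take $j=1$ in (3) if $\delta\ge1$. Otherwise, let $j\to\infty$ if $d_2=\sqrt{V/n}$, and take $j=\sqrt S$ if not.

Apply Proposition 4.1 to all clients with $e=\sqrt{\epsilon'}$, and Lemma C.1 with $\vartheta=2\delta_F(n,S,V)/\mu_1\le C\delta^\star/\mu_1$. By (5), the expected start-up time is at most $Cn\vartheta$. ∎

## D Proof of Proposition 4.2

### D.1 The hard functions

Fix an integer $K\ge1$. For $\ell\in\mathcal L$, a *block* $B=(\ell,b)$ is an interval $\{(b-1)2^\ell+1,\dots,b2^\ell\}\subseteq[K]$, and we write $A_B=A_\ell$. The variables are $\xi=(x,u)$ and $z\in\mathbb R^D$, where $x\in\mathbb R^K$ and $u$ has one coordinate per block.

Let $U_2$ be a matrix with orthonormal columns, and put $y=U_2^\top z$. The coordinates of $y$ are $y_t$ for $t\in[K]$, $y_{i,B}$ for $i\in[k]$ and each block $B$, and a large finite *pool* of further coordinates.

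Fix smooth scalar functions with the following properties.

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$. Put $\Psi=1-\chi$.
- $W(0)=0$ and $-1\le W'\le0$, with $W'=0$ on $[-1,1]\cup[9,\infty)$ and $W'=-1$ on $(-\infty,-2]\cup[2,8]$.
- $\psi(r)=r$ on $[-8,8]$ and $0\le\psi'\le1$, with $\psi'=0$ outside $[-9,9]$.

For a closed convex set $Q$, let $\chi_Q=\chi(\operatorname{dist}(\cdot,Q))$. Its gradient at $\xi$ is parallel to $\xi-\Pi_Q\xi$, and it is bounded and Lipschitz with universal constants. Define the convex sets
$$
\begin{aligned}
\mathcal C&=\Big\{\xi:\ u_B+1\ge2^{-\ell}A_\ell\sum_{s\in B}(x_s-1)_+\text{ for all }B=(\ell,b)\Big\},\\
Q_t&=\{\xi:\ x_s\ge8\text{ for }s<t,\ \ |x_t|\le2,\ \ u_B\ge5A_B\text{ for }B\subseteq[t-1]\},\\
P_{(\ell,b)}&=\{u:\ u_{(\ell,b)}\ge6,\ \ u_{(\ell,b')}\le1\text{ for }b'\ge b+2\}.
\end{aligned}
$$
Let $a_B(u)=A_B\,\chi_{P_B}(2u/A_B)$. The *signal* and the *masks* are
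$$
\Sigma=-\chi(\|z\|/4)\sum_{t=1}^K\chi_{Q_t}(\xi)\big[y_t+\Psi(y_t)(x_t+4)\big],\qquad N_i=\sum_Ba_B(u)\,A_B\,\psi(y_{i,B}/A_B).
$$
Informally, aligning $z$ with the $t$-th signal column releases $x_t$. The growth of $x$ then drags $u$ forward, which renews the masks.

The sets $Q_t$ are at distance at least $6$ from each other. The sets $P_{(\ell,b)}$ and $P_{(\ell,b')}$ are at distance at least $5$ when $b'\ge b+2$. Near any point, therefore, at most one summand of $\Sigma$ and two summands per level of $N_i$ are nonzero.

The $t$-th summand of $\Sigma$ is supported in $\{|x_t|\le4,\|z\|\le8\}$. So $\nabla\Sigma$ is bounded and Lipschitz with universal constants. The level-$\ell$ part of $N_i$ is $A_\ell^2$ times a function of $(u,y)/A_\ell$ with the same two properties, and different levels use disjoint coordinates. Hence $N_i$ is $C$-smooth and $\|\nabla N_i\|^2\le C\sum_\ell A_\ell^2$.

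Write $\bar N=\frac1k\sum_{i\le k}N_i=\langle a(u),\bar\psi(z)\rangle$, where $\bar\psi_B=\frac1k\sum_iA_B\psi(y_{i,B}/A_B)$. The map $a$ is $C$-Lipschitz, and $\|a\|^2\le4k$ by (4). The map $\bar\psi$ is $k^{-1/2}$-Lipschitz and vanishes at $0$. Thus $|\bar N|\le2\|z\|$, and there is a universal $C_0\ge1$ such that
$$
\|\nabla\Sigma\|\le C_0,\qquad|\partial\Sigma/\partial y_t|\le C_0,\qquad\|\nabla\bar N\|\le C_0(1+\|z\|).
$$

Set $\Gamma=2C_0+1$ and $\beta=1/(100C_0)$, and define
$$
h^0=\Gamma\sum_sW(x_s)+\frac\Gamma2\operatorname{dist}^2(\xi,\mathcal C)+\frac\Gamma2(\|z\|-3)_+^2,\qquad
h_i=\begin{cases}h^0+\frac nk(\Sigma+\beta N_i),&i\le k,\\ h^0,&i>k.\end{cases}
$$
The average of the $h_i$ is $h=h^0+\Sigma+\beta\bar N$. By the bounds above, each $h_i$ is $(Cn/k)$-smooth, and
$$
h(0)=0,\quad h\ge-CK,\quad\|\nabla h_i(0)\|\le C\frac nk,\quad\|\nabla h_i-\nabla h\|\le C\frac nk\Big(1+\sum_\ell A_\ell^2\Big)^{1/2}.\tag{14}
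$$

We need two facts about the projection $(\bar x,\bar u)=\Pi_{\mathcal C}\xi$.

**(P1)** $|x_s-\bar x_s|\le\|u-\bar u\|$. Indeed, we stay in $\mathcal C$ if we move $\bar x_s$ by $\pm1$ and raise $\bar u_B$ by $2^{-\ell}A_\ell$ for each block $B\ni s$. The variational inequality for projections and (4) give the claim.

**(P2)** If $x_s\le1$, then $\bar x_s=x_s$. If this holds for all $s\in B$ and $u_B\ge-1$, then $\bar u_B=u_B$. In both cases, restoring the original coordinate keeps the point in $\mathcal C$.

**Lemma D.1.** *If $x_K\le8$, then $\|\nabla h(\xi,z)\|>1/20$.*

*Proof.* Suppose not. The $z$-gradient gives
$$
\Gamma(\|z\|-3)_+\le\tfrac1{20}+C_0+\tfrac1{100}(1+\|z\|),
$$
so $\|z\|<4$. Hence $\beta\|\nabla\bar N\|\le1/20$, and $g=\nabla(h^0+\Sigma)$ has norm at most $1/10$.

The $u$-component of $g$ gives $\Gamma\|u-\bar u\|\le C_0+1/10$, so $\|u-\bar u\|<1$. With (P1), the $x_s$-component gives $\Gamma|W'(x_s)|\le2C_0+1/5<\Gamma$. So every $x_s$ lies in $(-2,2)\cup(8,\infty)$.

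Let $t$ be the first index with $|x_t|<2$; it exists because $x_K\le8$. For $s<t$ we have $\bar x_s\ge7$. Hence $\bar u_B\ge6A_B-1\ge5A_B$ for all $B\subseteq[t-1]$, and $(x,\bar u)\in Q_t$. Thus $\operatorname{dist}(\xi,Q_t)<1$, and near our point
$$
\Sigma=-y_t-\Psi(y_t)(x_t+4).
$$

It follows that $g_z=\lambda z-\lambda'U_2\mathbf e_t$, where $\lambda'\ge1$ and $\lambda\ge0$, with $\lambda=0$ when $\|z\|\le3$. Since $\|g_z\|\le1/10$, we have $\|z\|>3$, and $z$ makes an acute angle of sine at most $1/10$ with $U_2\mathbf e_t$. So $y_t>2$ and $\Psi(y_t)=1$.

Finally, $g_u=\Gamma(u-\bar u)$, so (P1) gives $\Gamma|x_t-\bar x_t|\le1/10$. Therefore $g_{x_t}\le1/10-1$, a contradiction. ∎

### D.2 What one gradient reveals

Let $\mathcal E_t$ be the subspace spanned by the coordinates $x_s$ with $s<t$ and $u_B$ with $\min B<t$. Call $(\xi,z)$ *$t$-limited* if $\operatorname{dist}(\xi,\mathcal E_t)\le1/2$ and, in addition, $\|z\|\ge8$ or $y_t\le1$.

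The $z$-gradient of $h_i$ is a multiple of $z$ plus $\frac nkU_2\alpha$. For $i>k$, we have $\alpha=0$. For $i\le k$, the only entries of $\alpha$ that can be nonzero are
$$
\alpha_s=\partial\Sigma/\partial y_s,\qquad\alpha_{i,B}=\beta\,a_B(u)\,\psi'(y_{i,B}/A_B).
$$

**Lemma D.2.** *At a $t$-limited point:*

1. *$\nabla_\xi h_i\in\mathcal E_t$;*
2. *$\alpha_s=0$ for $s>t$, and $\alpha_{i,B}=0$ when $\min B\ge t$;*
3. *if $\alpha_t\ne0$ and $B$ is the last level-$\ell$ block contained in $[t-1]$, then $\alpha_{i,B}=\beta A_\ell$.*

*Proof.* Near the point, $\chi_{Q_s}$ vanishes for $s>t$, and $a_B$ vanishes for $\min B\ge t$. This proves item 2.

For item 1, we have $\nabla_\xi h^0\in\mathcal E_t$ by (P2) and the choice of $W$. The remaining sets $Q_s$ and $P_B$ are boxes, and the coordinates outside $\mathcal E_t$ already satisfy their constraints. So the gradients of $\chi_{Q_s}$ and $a_B$ lie in $\mathcal E_t$. The only other dependence on $x_t$ carries the factor $\chi(\|z\|/4)\Psi(y_t)$, which is zero.

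For item 3, $\alpha_t\ne0$ implies $\|z\|<8$ and $\operatorname{dist}(\xi,Q_t)<2$. So $u_B\ge5A_B-2\ge3A_B$. The level-$\ell$ blocks at least two places after $B$ start after $t$. Hence $2u/A_B\in P_B$ and $a_B=A_\ell$. Since $|y_{i,B}|<8$, the factor $\psi'$ equals $1$. ∎

### D.3 The random instance

We first confine the queries to a ball. There is a number $R_0$, independent of $D$, $U_2$, and the pool size, such that
$$
\langle\nabla h(\zeta),\zeta\rangle\ge-R_0\qquad\text{for all }\zeta=(\xi,z).\tag{15}
$$
Indeed, $rW'(r)\ge-9$, and the two convex terms of $h^0$ are minimized at $0$. In each summand of $\Sigma$ and $\bar N$, every factor is bounded on the summand's support, and so is its derivative along $\zeta$. For the box factors, this is because a partial derivative is nonzero only within distance $2$ of a finite endpoint.

Fix a smooth concave nondecreasing function $\varrho\le3$ with $\varrho(r)=r$ on $[0,2]$. For $R\ge1$ and $w\in\mathbb R^D\times\mathbb R^D$, let
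$$
\rho(w)=(\rho_1(w),\rho_2(w))=R\varrho(\|w\|/R)\,w/\|w\|.
$$
Its Jacobian $\nabla\rho$ is symmetric, has norm at most $1$, and is $(C/R)$-Lipschitz. Let $U_1$ and $U_2$ be independent uniformly distributed matrices with orthonormal columns, and set
$$
\hat h_i(w)=h_i\big(U_1^\top\rho_1(w),\rho_2(w)\big)+\tfrac12(\|w\|-R)_+^2.
$$
Since $\|\nabla h_i\|\le CRn/k$ on the ball of radius $3R$, each $\hat h_i$ is $(Cn/k)$-smooth. The bounds (14) persist.

For $R$ large enough, the average $\hat h$ satisfies
$$
\|\nabla\hat h(w)\|\ge1/40\quad\text{whenever }x_K\le8,\text{ where }(x,u)=U_1^\top\rho_1(w).\tag{16}
$$
For $\|w\|\le R$, this is Lemma D.1. For $R\le\|w\|\le2R$, the penalty adds $\lambda w$ to the gradient, with $\lambda\ge0$. By (15), the squared norm is then at least $\frac1{400}-2\lambda R_0+\lambda^2R^2\ge\frac1{400}-R_0^2/R^2$. For $\|w\|\ge2R$, the vector $\nabla\rho(w)w$ is $\rho(w)$ times a number in $[0,1]$. So the radial derivative is at least $R-R_0/(2R)$.

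Let $\sigma_0=\sqrt{S-1}$. Clients $i>k$ return exact gradients. Clients $i\le k$ add the noise $\pm\frac nk\sigma_0\nabla\rho(w)(0,U_2\mathbf e_p)$, with a uniform sign and a uniform pool index $p$. This amounts to adding $\pm\sigma_0\mathbf e_p$ to $\alpha$, and from now on $\alpha$ includes this term.

Finally, set $f_i(w)=100\sqrt\epsilon\,r\,\hat h_i(w/r)$ and scale the noise accordingly, with
$$
r=C\frac nk\frac{\sqrt\epsilon}L,\qquad K=\Big\lfloor c\,\frac kn\frac{L\Delta}\epsilon\Big\rfloor.
$$
These choices give A1 and A2. Taking the constant in $S=S_k(C\epsilon)$ and $V=V_k(C\epsilon)$ large gives A3. It also gives A4 when $V\ge1$, by (4) and (14). When $k=n$ and $\mathcal L=\emptyset$, all objectives coincide. We work with the unscaled functions below.

**Lemma D.3.** *Let $U$ be a uniform $D\times m$ matrix with orthonormal columns. An adaptive randomized procedure makes at most $N$ requests, each for a vector $U\alpha$ or for a vector $U^\top q$ with $\|q\|\le3R$. If $D$ is large enough in terms of $m$, $N$, and $R$, then with probability at least $15/16$ every answer $U^\top q$ is within $1/2$ of the span of the previously submitted vectors $\alpha$.*

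*Proof.* Let $\mathcal V$ be the span of the previous vectors $q$ and $U\alpha$. Replacing $U$ by $OU$, for an orthogonal map $O$ that fixes $\mathcal V$ pointwise, changes no previous answer. The conditional law of $U$ is thus invariant under these maps.

Let $b$ be the normalized component of a new $q$ orthogonal to $\mathcal V$, if this component is nonzero. By invariance, $\mathbb E\|U^\top b\|^2\le m/(D-N)$. These vectors $b$ are orthonormal; collect them in a matrix $\mathbf B$. For any fixed $\eta\in(0,1/2)$ and large $D$, Markov's inequality gives $\|U^\top\mathbf B\|\le\eta$ with probability at least $15/16$.

Each $q$ can be written as $U\alpha+\mathbf B\nu$, with $\alpha$ in the stated span. Then
$$
\|q\|^2\ge\|\alpha\|^2+\|\nu\|^2-2\eta\|\alpha\|\|\nu\|\ge(1-\eta^2)\|\nu\|^2.
$$
So $\|U^\top q-\alpha\|\le6\eta R$. Take $\eta=1/(12R)$. ∎

### D.4 Progress is limited by the service times

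Fix an algorithm and a horizon $H$. Process simultaneous events in a fixed causal order. For the analysis, we divide time into *stages* $1,2,\dots$, defined recursively as follows.

A task is *fresh* if its client is in $[k]$ and its service begins and ends in the same stage $t$. If that client's previous task began in stage $t'$, the fresh task receives the *charge*
$$
1/\max\big(\{S\}\cup\{A_\ell^2:2^{\ell+1}\le t-t'\}\big).
$$
If there is no previous task, the charge is $1/S$. A stage ends as soon as it has lasted for time $\delta$ or its total charge reaches $c_0=\beta^2/(5\cdot17^2C_0^2)$.

The execution can be simulated through the requests of Lemma D.3. When the service of a point $w$ begins, and for the final output, we request $\xi=U_1^\top\rho_1(w)$ and $y=U_2^\top\rho_2(w)$. When a service ends, we request $U_1\nabla_\xi h_i$ and $U_2\alpha$. Together with $w$, $\xi$, and $y$, these determine the answer.

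The number of services begun by time $H$ is bounded in terms of the service times alone. Choose first $N$, then the pool size, and then $D$, all large. Apply Lemma D.3 to each matrix, conditionally on the other. With probability at least $3/4$, the following event $\mathcal A$ holds up to time $H$: there are at most $N$ requests, no pool index repeats, and the conclusion of Lemma D.3 holds for both matrices.

**Lemma D.4.** *On $\mathcal A$, every point requested by time $H$ in a stage $t\le K$ is $t$-limited.*

*Proof.* We use induction over requests. By Lemma D.2, all earlier vectors $\nabla_\xi h_i$ lie in $\mathcal E_t$. So $\operatorname{dist}(\xi,\mathcal E_t)\le1/2$.

Let $\alpha^j$ be the coefficient vectors of the completed tasks, and let $\mathcal J=\{j:\alpha^j_t\ne0\}$. By Lemma D.2, the tasks in $\mathcal J$ are fresh tasks of stage $t$. The total charge of this stage is still below $c_0$. For each $j\in\mathcal J$, we find a *private coordinate*, in which $\alpha^j$ has magnitude $r_j>0$ and all other completed tasks have a zero entry.

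First suppose that $j$ has charge $1/A_\ell^2<1/S$ and is the last completed task of its client $i$. Let $B$ be the last level-$\ell$ block in $[t-1]$. It exists because $t>2^{\ell+1}$, and $\min B>t-2^{\ell+1}\ge t'$. By Lemma D.2, the coordinate $(i,B)$ is private, with $r_j=\beta A_\ell$.

Otherwise, either $j$ or the next task of its client is a completed fresh task of stage $t$ with charge $1/S$. Then $1/S<c_0\le1/2$. The pool coordinate of $j$ is private, with $r_j^2=S-1\ge S/2$.

Each charge is used at most twice in the second case. Hence $\sum_{j\in\mathcal J}r_j^{-2}\le(\beta^{-2}+4)c_0\le5c_0/\beta^2$. For any $y^*=\sum_jb_j\alpha^j$, the Cauchy–Schwarz inequality gives
$$
|y^*_t|\le C_0\sum_{j\in\mathcal J}|b_j|\le C_0\Big(\sum_{j\in\mathcal J}b_j^2r_j^2\Big)^{1/2}\Big(\sum_{j\in\mathcal J}r_j^{-2}\Big)^{1/2}\le\frac{\|y^*\|}{17}.
$$
On $\mathcal A$, the new vector $y$ is within $1/2$ of such a $y^*$. If $\|z\|<8$, then $\|y^*\|\le17/2$, and so $y_t\le1$. ∎

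We now count stages. A fresh task has service time at most $\delta$. Its predecessor has service time at most $(t-t'+1)\delta$, and if that time exceeds $2^{\ell+2}\delta$, then $t-t'\ge2^{\ell+1}$. So, if client $i$ has successive service times $\tau_j/\mu_i$, its $j$-th task, for $j\ge2$, has charge at most
$$
\mathbf 1[\tau_j\le\mu_i\delta]\;\phi(\tau_{j-1}/\mu_i).
$$
This task begins by time $H$ only if $\tau_1+\dots+\tau_{j-2}\le\mu_iH$, an event independent of $(\tau_{j-1},\tau_j)$. Lorden's inequality [13] states that, for independent nonnegative copies of $\tau$ with mean $1$,
$$
\sum_{j\ge0}\mathbb P(\tau_1+\dots+\tau_j\le s)\le s+\mathbb E[\tau^2].
$$
The expected total charge by time $H$ is therefore at most $Ck+I(\delta)H/\delta$. At most $H/\delta$ stages end by reaching duration $\delta$. So the expected number of stages ended by time $H$ is at most
$$
Ck+C(1+I(\delta))H/\delta.
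$$

Take $H=cK\delta/(1+I(\delta))$. Since $L\Delta\ge Cn\epsilon$ makes $K/k$ large, this expectation is at most $K/4$.

Suppose that the algorithm has expected stopping time at most $H/4$ on every instance. By Markov's inequality and a union bound, with probability at least $1/4$ it stops by time $H$, fewer than $K$ stages have ended, and $\mathcal A$ holds. In that case its output has $x_K\le1/2$ by Lemma D.4, so (16) gives $\|\nabla f(\hat w)\|\ge\frac52\sqrt\epsilon$.

Thus $\mathbb E\|\nabla f(\hat w)\|^2>\epsilon$ on average over $U_1$ and $U_2$, and hence on some fixed instance. This proves $T^*(\epsilon)\ge H/4$. ∎

## E Proof of the lower bounds in Theorems 3.1 and 3.2

Let $S$ and $V$ be as in Proposition 4.2. Since $\phi$ is nonincreasing, for every $d>0$,
$$
I(d/\mu_k)\le kdF(d)\,\mathbb E[\phi(\tau/\mu_k)].\tag{17}
$$

### E.1 Theorem 3.1

Take $k=n$, $\mathcal L=\emptyset$, and $\delta=\theta_0(C\epsilon)/2$. Then $I(\delta)<1$, so $T^*(\epsilon)\ge c(L\Delta/\epsilon)\theta_0(C\epsilon)$.

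Now fix $k$ with $V\ge1$. Let $\Lambda=\lfloor\frac12\log_2\min(k,V)\rfloor$ and $m=\Lambda+1$. Set $A_\ell=2^\ell/\sqrt m$ for $0\le\ell\le\Lambda$. Discard the levels with $A_\ell<1$, which does not change $\phi$. Then (4) holds.

Take $\delta=d/\mu_k$ with $d=\delta_F(k,S,V)/(2m^2)$. Split the range of $\tau$ at the $m$ points $jd$ with $j=4,8,\dots,2^{\Lambda+2}$. The piece ending at $jd$ has probability at most $F(jd)$, and on it $\phi(\tau/\mu_k)\le Cm/(S+j^2)$. On the unbounded piece, $\phi(\tau/\mu_k)\le Cm/(S+\min(k,V))$. By (3) and (17),
$$
I(\delta)\le Cm^2\Phi(d)+Cm\frac{kd}{S+k}.
$$
Since $\Phi(d)/d$ is nondecreasing, $\Phi(d)\le m^{-2}$. The second term is at most $C$ by (5). Proposition 4.2 now gives $T^*(\epsilon)\ge c(L\Delta/\epsilon)\theta_k(C\epsilon)/m^2$, and $m\le C\log(2n)$. ∎

### E.2 Theorem 3.2

Take $k=n$, and define $d_1$ and $d_2$ by (13) with the present $S$ and $V$. Then $d_1+d_2\ge c\delta^\star$. Note that $F(t)\le\min(t,1)$.

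With $\mathcal L=\emptyset$, (17) gives $I(d_1/\mu_n)\le4$. This settles the case $d_2\le d_1$.

Suppose that $d_2>d_1$. Then $S<n$ and $d_2\le1$, and $\bar V=nd_2^2$ satisfies $S<\bar V\le\min(n,V)$. Choose $\ell_0$ with $2\sqrt S\le2^{\ell_0}<4\sqrt S$. Set
$$
A_{\ell_0+r}=2^{3r/4}\sqrt S\qquad\text{for all }r\in\mathbb N\text{ with }2^{3r/2}S\le\bar V.
$$
Summing the geometric series verifies (4). Take $\delta=d_2/\mu_n$ and split the range of $\tau$ at the points $2^{\ell+2}d_2$, $\ell\in\mathcal L$. This gives
$$
\mathbb E[\phi(\tau/\mu_n)]\le C\sum_{r\ge0}\frac{2^r\sqrt S\,d_2}{2^{3r/2}S}+\frac C{\bar V}\le C\Big(\frac{d_2}{\sqrt S}+\frac1{nd_2^2}\Big).
$$
By (17), $I(\delta)\le C(nd_2^3/\sqrt S+1)\le C$. Proposition 4.2 completes the proof. ∎
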